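# Subexponential classical surrogates for quantum functions with a constant number of encoding layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum function maps classical controls to the expectation value of a bounded observable. We study functions in which $d$ real controls are uploaded $K$ times, each time through a layer of commuting generators of bounded norm. The number of qubits and the fixed channels between the layers are arbitrary. For constant $K$, and constant mean-square error over independent Gaussian or uniform inputs, we prove that every such function has a classical surrogate of size and evaluation time $\exp(\tilde O(d^{1-4^{-K}}))$. The surrogate can be learned at the same cost from single-shot data at random inputs, provided the generators can also be measured in front of each layer. Output measurements alone give the same sample bound, without a time bound. For Gaussian inputs we show that size $\exp(\tilde\Omega(d^{1-1/(K+1)}))$ can be necessary, so the number of layers defines an infinite hierarchy. We also show that four layers can force bond dimension $\exp(\tilde\Omega(d))$ on every matrix product state with one site per input. Our surrogates instead use parallel transport along random paths in input space.

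## I. Introduction

Calling a quantum device for every prediction is expensive. One would rather collect data for a limited time and then hand the task to a classical model. Shin, Sweke and Eisert [1] pose this problem for general *quantum functions*, the maps from classical controls to measured expectation values. They expand such a function in local dictionaries and propose to learn its coefficient tensor as a matrix product state (MPS). They leave open which properties of the quantum process guarantee that its function can be compressed.

Two of their main examples use each control several times.

1. **Data re-uploading models** alternate layers that encode the input with trainable circuits [2, 3].
2. **Trotterized dynamics** applies every coupling of a Hamiltonian once per Trotter step.

With $d$ controls, a Fourier or polynomial expansion of these functions has $\exp(\Theta(d))$ terms. Earlier improvements restrict the gates, the spectrum of the function or the range of the inputs (Section VI). We ask whether such restrictions are needed.

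> *Does a small number of uploads, by itself, make a quantum function classically compressible?*

We show that it does, on average over independent Gaussian or uniform inputs. For any constant number $K$ of layers with commuting, bounded generators, the cost at constant error falls to $\exp(\tilde O(d^{1-4^{-K}}))$. The circuit may perform any fixed computation between uploads. To our knowledge, no bound better than $\exp(O(d))$ was known for this class when $K\ge2$. We also prove that the exponent must approach one as $K$ grows, and that an MPS with one site per input cannot achieve the bound.

The proof starts from a simple observation. At any input, a quantum function varies quickly along only a few directions. These directions move with the input, but those created by layer $r$ are determined by the first $r-1$ layers. We prove that the resulting field of directions has small divergence. Small patches of the function can then be transported through input space by orthogonal matrices that depend only on the earlier layers. Transport along random paths gives subexponentially many features whose span approximates the function. The learner builds these features one layer at a time.

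Section II defines the model and states the main theorem. Section III studies the fast directions, and Section IV turns them into an algorithm. Section V gives the lower bounds. Section VI compares the results with earlier work and credits the tools we use. The longer proofs are in the appendices.

## II. Layered quantum functions and their classical surrogates

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $\|\cdot\|_2$ the norm of $L^2(\gamma)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the Euclidean, operator and Hilbert–Schmidt norms. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $K$.

**Definition 1 ($K$-layer quantum function).** Let $a\ge1$. For each $r\in[K]$, let $G_{r1},\dots,G_{rd}$ be commuting Hermitian matrices of norm at most $a$. Let the pre-processing functions $\phi_{rk}:\mathbb R\to\mathbb R$ extend holomorphically to the strip $|\mathrm{Im}\,z|\le1$, with $|\phi_{rk}'|\le1$ there. Let $\mathcal U_r(x)$ be conjugation by
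$$U_r(x)=\exp\Big(-i\sum_{k=1}^d\phi_{rk}(x_k)G_{rk}\Big).$$
A *$K$-layer quantum function* is a function
$$f(x)=\mathrm{Tr}\big[O\,(\mathcal C_K\circ\mathcal U_K(x)\circ\cdots\circ\mathcal C_1\circ\mathcal U_1(x))(\rho)\big],$$
where the state $\rho$, the channels $\mathcal C_r$ and the observable $O$ are fixed, and $\|O\|\le1$. The Hilbert spaces may have any finite dimension. We set $\Lambda=a^2d$.

### A. Examples

**QML models.** A layer of single-qubit rotations, one for each input coordinate, has this form. The trainable blocks and any fixed noise belong to the channels.

**Hamiltonian dynamics.** Suppose each local term has its own coupling, and group the terms into commuting blocks. A Trotter circuit then has one layer per block and step. The initial state and the bounded observable are unrestricted.

**Uniform inputs.** A uniform variable on $[0,1]$ equals $\phi(x_k)$, where $\phi$ is the Gaussian distribution function. On the strip, $|\phi'|\le\sqrt{e/2\pi}<1$. Uniform inputs on intervals are therefore covered, with the lengths absorbed into $a$.

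Some assumption on the inputs is necessary. On Boolean inputs, one layer can write $x$ into the computational basis, so every Boolean function occurs.

### B. Main result

The learner knows $d,K,a$ and the functions $\phi_{rk}$. Each sample consists of a fresh input $x\sim\gamma$ and one measurement outcome.

- An *output sample* measures $O$ at the end of the circuit.
- A *layer sample* stops the circuit just before $U_r$ and measures $G_{rj}G_{rk}/a^2$, for chosen $r,j,k$.

For $Z$ rotations, a layer sample needs only a computational-basis measurement. We count time in real arithmetic. Gaussian sampling and evaluation of $\phi_{rk}'$ have unit cost, and standard matrix operations have polynomial cost.

**Theorem 1 (Subexponential surrogates).** For every $K$ there is a constant $C_K$ with the following property. Let $\varepsilon\in(0,1)$ and
$$T=\exp\!\big(C_K\,\Lambda^{1-4^{-K}}\,\varepsilon^{-2}\log^3(2\Lambda/\varepsilon)\big).$$
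There is an algorithm that, for any $K$-layer quantum function $f$, uses at most $T$ output and layer samples and runs in time $T$. With probability at least $0.9$, it returns a classical program for a function $\tilde f$ with $\|f-\tilde f\|_2\le\varepsilon$. The program has size and running time at most $T$.

**Corollary 1 (Output samples only).** Fix $d,K,a$ and the $\phi_{rk}$. Any family of $K$-layer functions with pairwise distances greater than $2\varepsilon$ has at most $2^{T+1}$ members. With unbounded computation, $O(T/\varepsilon^4)$ output samples suffice to learn $f$ to error $3\varepsilon$ with probability $0.9$.

*Proof.* The algorithm of Theorem 1 only needs outcomes in $[-1,1]$ with the correct conditional means. We may therefore round each outcome at random to $\pm1$. For fixed inputs and internal randomness there are then at most $2^T$ possible outputs, each within $\varepsilon$ of at most one member. So the family has at most $2^T/0.9$ members.

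A maximal such family is a $2\varepsilon$-net. By Hoeffding's inequality, least squares over this net has excess risk at most $\varepsilon^2$ after $O(T/\varepsilon^4)$ samples. ∎

## III. Fast directions of a layered quantum function

Purify $\rho$ and dilate each $\mathcal C_r$ to an isometry $W_r$. The state after $r$ layers is $\psi_r(x)=W_rU_r(x)\psi_{r-1}(x)$, with $\psi_0$ constant. A *level-$r$ function* is an expectation $\langle\psi_r|O'|\psi_r\rangle$, where $O'$ is any fixed Hermitian matrix with $\|O'\|\le1$. Thus $f$ has level $K$.

The mean of a layer sample is the level-$(r-1)$ function
$$M_{r,jk}(x)=a^{-2}\langle\psi_{r-1}(x)|G_{rj}G_{rk}|\psi_{r-1}(x)\rangle .$$
These functions form a real positive semidefinite matrix of trace at most one,
$$F_r(x)_{jk}=\tfrac1d\,\phi_{rj}'(x_j)\,\phi_{rk}'(x_k)\,M_{r,jk}(x).\tag{1}$$
We treat each layer at its own scale. For $0\le r\le K$ let
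$$\delta_r=\Lambda^{-1/4^r},\qquad H_r=\sum_{i=1}^r\frac{F_i}{\delta_i},\qquad R_r=(I+H_r)^{-1},\qquad \Pi_r=I-R_r.\tag{2}$$
Note that $\delta_{r-1}=\delta_r^4$. The matrix $\Pi_r(x)$ is a soft projection onto the directions along which level-$r$ functions can vary quickly.

**Lemma 1 (Fast directions).** Let $1\le r\le K$, let $\Pi=\Pi_r$, and let $h$ be a level-$r$ function. At every $x$:

(a) $|\nabla h-\Pi\nabla h|^2\lesssim\Lambda\delta_r$.

(b) $\|\Pi\|\le1$ and $\|\Pi\|_{\rm HS}^2\le K\Lambda^{1/4}$.

(c) $\sum_{i,j,k}(\partial_i\Pi_{kj})(\partial_j\Pi_{ki})\lesssim\Lambda\delta_r$.

Part (c) is the key estimate. The field $\Pi$ may itself vary quickly, so the sum of its squared derivatives need not be small. Its divergence involves only the crossed sum in (c), and in that sum the fast variation is suppressed.

*Proof.* Write $R=R_r$ and $H=H_r$. Let $g$ have level $t\le r$, and let $u\in\mathbb R^d$. Differentiating layer $i$ along $u$ inserts the operator $-i\sum_ku_k\phi_{ik}'G_{ik}$ in front of $\psi_{i-1}$. The resulting vector has squared norm $\Lambda\,u^\top F_iu$. Hence
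$$(u\cdot\nabla g)^2\le4K\Lambda\sum_{i\le t}u^\top F_iu\le4K\Lambda\delta_t\;u^\top R^{-1}u .$$
Taking $u=R\nabla g$ gives
$$|R^{1/2}\nabla g|^2\le4K\Lambda\delta_t.\tag{3}$$
Since $0\le R\le I$, this proves (a). Part (b) follows from $\|\Pi\|_{\rm HS}^2\le\mathrm{Tr}\,\Pi\le\mathrm{Tr}\,H\le K/\delta_1$.

For (c), use $\partial_i\Pi=R(\partial_iH)R$. Fix $k$ and put $X_{ip}=(R\,\partial_iH)_{kp}$, so that $\partial_i\Pi_{kj}=(XR)_{ij}$. The sum over $i,j$ equals
$$\mathrm{Tr}(XRXR)=\mathrm{Tr}\big[(R^{1/2}XR^{1/2})^2\big]\le\|R^{1/2}X\|_{\rm HS}^2 .$$
Now sum over $k$ and use $\|R\|\le1$ on that index. The left side of (c) is then at most $\sum_{k,p}|R^{1/2}\nabla H_{kp}|^2$.

Cauchy's estimate gives $|\phi''|\le1$ on the real line. By (1) and (3),
$$|R^{1/2}\nabla(F_i)_{kp}|\le\big(2+2\sqrt{K\Lambda\delta_{i-1}}\big)/d .$$
Since $\Lambda\delta_{i-1}\ge1$, the total is $\lesssim\sum_{i\le r}\Lambda\delta_{i-1}/\delta_i^2=\Lambda\sum_{i\le r}\delta_i^2\lesssim\Lambda\delta_r$. ∎

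## IV. Learning layered quantum functions

Fix a level $r\ge1$ and an accuracy $\varepsilon\in(0,1)$. We call a measurable matrix field $\hat\Pi$ *admissible* if it satisfies the bounds of Lemma 1(b) everywhere and
$$\mathbb E_{x\sim\gamma}\|\hat\Pi-\Pi_r\|_{\rm HS}^2\lesssim\delta_r .$$
No smoothness is required, which matters because $\hat\Pi$ will be learned from data.

### A. From fast directions to parallel transport

Set
$$w=\Lambda^{-1/4},\quad c=\sqrt{1-w^2},\quad \ell=\lceil\log_2(2\Lambda/\varepsilon)\rceil,\quad q=\lceil480K^2\ell^2\sqrt\Lambda\,\rceil .$$
Write $x=cy+w\xi$, where $y,\xi\sim\gamma$ are independent. Here $y$ locates a small patch and $\xi$ is the position within it.

Let $P$ be the orthogonal projection onto polynomials in $\xi$ of degree at most $q$. We identify its range with $\mathbb R^D$ through the orthonormal Hermite basis, so $D\le(d+1)^q$. The *lift* $s$ of a level-$r$ function $h$ records its expansion on each patch:
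$$S(y,\xi)=h(cy+w\xi),\qquad s(y)=PS(y,\cdot)\in\mathbb R^D .$$
Define $D\times D$ matrices $B_k(y)$ and $A_k(y)$ by
$$\langle p_1,B_k(y)p_2\rangle=\mathbb E_\xi\Big[p_1(\xi)\sum_j\hat\Pi_{kj}(cy+w\xi)\,\partial_jp_2(\xi)\Big],\qquad A_k=\frac c{2w}(B_k-B_k^\top).\tag{4}$$
The $A_k$ are skew-symmetric and do not depend on $h$.

**Lemma 2 (The lift is nearly parallel).** If $\hat\Pi$ is admissible, then every level-$r$ function satisfies $\mathbb E(S-PS)^2\lesssim\varepsilon^2$ and
$$\sum_k\mathbb E_y|\partial_ks-A_ks|^2\lesssim\ell^2\Lambda\delta_r .$$
Moreover $|s|\le1$. The norms $\|A_k\|$ and all first and second partial derivatives of $s$ are $\lesssim\ell\Lambda$.

The proof is in Appendix A. Without the matrices $A_k$, the sum could be of order $\Lambda$. The factor $\delta_r$ is the source of our saving.

### B. From parallel transport to random features

Let $A_1,\dots,A_d$ be any measurable skew-symmetric matrix fields with $\|A_k\|\le\alpha$, where $\alpha\ge1$. Define
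$$\Theta(y,y')=\exp\Big(-\sum_k(y_k'-y_k)A_k(y)\Big),\qquad \bar\Theta(y,y')=\tfrac12\big[\Theta(y,y')+\Theta(y',y)^\top\big].$$
Given $\lambda\ge1$, choose an integer $n=\mathrm{poly}(\alpha,d,\lambda,1/\varepsilon)$ and a step size $\tau$ with
$$n\tau=\tfrac12\log(64d),\qquad\tau\le\min\{\varepsilon^2/(6\lambda),\;c_0(\alpha d)^{-4}\},$$
where $c_0$ is a small absolute constant.

Consider the chain $y_{i+1}=e^{-\tau}y_i+\sqrt{1-e^{-2\tau}}\,g_i$, with independent $g_i\sim\gamma$. Let $\mathcal M(y_0,y_n)$ be the density of $y_n$ given $y_0$, relative to $\gamma$. Conditioned on both endpoints, the path is a fixed linear function of them plus an independent Gaussian vector $\zeta$.

A *seed* $\omega=(y_n,\zeta)$ consists of $y_n\sim\gamma$ and an independent $\zeta$. It determines a path from any starting point $y_0=y$, and hence a matrix
$$V_\omega(y)=\mathcal M(y,y_n)\,\bar\Theta(y_0,y_1)\cdots\bar\Theta(y_{n-1},y_n).\tag{5}$$

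**Lemma 3 (Transport representation).** For independent $y\sim\gamma$ and $\omega$, we have $\mathbb E\|V_\omega(y)\|^4\le2$. Suppose that $|s|\le1$, that the first and second partial derivatives of $s$ are bounded by $\alpha$, and that $\sum_k\mathbb E|\partial_ks-A_ks|^2\le\lambda$. Then there are vectors $\beta(\omega)\in\mathbb R^D$ with
$$\|s-\mathbb E_\omega V_\omega\beta(\omega)\|_2\le\varepsilon,$$
such that both $\mathbb E|\beta(\omega)|^2$ and $\mathbb E|V_\omega(y)\beta(\omega)|^2$ are at most $\Gamma:=2(64d)^{12\lambda/\varepsilon^2}$.

The proof is in Appendix B. To return to functions of $x$, let $\mathbf H(\xi)\in\mathbb R^D$ list the Hermite basis. For a seed $\omega$ and an independent $g\sim\gamma$, define the feature vector
$$u_{\omega,g}(x)=V_\omega(cx+wg)^\top\,\mathbf H(wx-cg).\tag{6}$$

### C. The algorithm

**Algorithm 1 (Learning by transport).**

1. Estimate the constants $M_{1,jk}$ by averaging layer samples.
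2. For $r=1,\dots,K$:
   1. Insert the estimates of $M_{r,jk}$ into (1). Let $\hat F_r(x)$ be the nearest positive semidefinite matrix of trace at most one, in Hilbert–Schmidt norm.
   2. Define $\hat\Pi$ from $\hat F_1,\dots,\hat F_r$ by (2).
   3. Define the $A_k$ by (4), replacing $\mathbb E_\xi$ with an average over $N_0$ stored points. Project them onto the skew-symmetric matrices of norm at most $\alpha$.
   4. Draw $N$ pairs $(\omega,g)$ and concatenate their features (6) into $u(x)\in\mathbb R^{ND}$.
   5. If $r<K$, fit each $M_{r+1,jk}$ by $\theta\cdot u(x)$, using least squares over $|\theta|\le1$ on $N_1$ fresh layer samples. If $r=K$, fit $f$ in the same way from output samples.

All functions here are stored as programs that call the programs from earlier rounds.

### D. Error analysis

**Proposition 1 (One level).** Let $\hat\Pi$ be admissible, let $h$ be a level-$r$ function, and let $p\in(0,1)$. Given samples with outcomes in $[-1,1]$ and conditional mean $h(x)$, steps 2.3–2.5 return $\tilde h$ with $\|h-\tilde h\|_2\lesssim\varepsilon$, with probability $1-O(p)$. The number of samples, operations and calls to $\hat\Pi$, for training and for evaluation, is at most
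$$p^{-O(1)}\exp\big(O(\ell^3\Lambda\delta_r/\varepsilon^2)\big).$$

*Proof.* Take $\alpha$ and $\lambda$ to be large constant multiples of $\ell\Lambda$ and $\ell^2\Lambda\delta_r$, respectively. We use Gaussian hypercontractivity: a polynomial $v$ of degree at most $q$ satisfies $\mathbb Ev^4\le9^q(\mathbb Ev^2)^2$ [4].

*Computing the matrices.* For each $y$, a one-point estimate of $B_k(y)$ has mean squared Hilbert–Schmidt norm at most $qD^29^q$. Take $N_0\ge dqD^29^q/(w^2p)$. With probability $1-p$, the squared errors in the $A_k$, summed over $k$ and averaged over $y$, are at most one. The projection in step 2.3 cannot increase them. Since $|s|\le1$, the bound of Lemma 2 holds for the computed matrices as well. We apply Lemma 3 to these matrices.

*Sampling the features.* If $x,g\sim\gamma$ are independent, so are $y=cx+wg$ and $\xi=wx-cg$. They satisfy $cy+w\xi=x$, so $S(y,\xi)=h(x)$. The number $\beta\cdot u_{\omega,g}(x)$ is the value at $\xi$ of the polynomial $V_\omega(y)\beta$. Jensen's inequality and Lemmas 2 and 3 therefore give
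$$\|h-\mathbb E_{\omega,g}\,\beta(\omega)\cdot u_{\omega,g}\|_2\lesssim\varepsilon,\qquad \mathbb E_{\omega,g}\|\beta(\omega)\cdot u_{\omega,g}\|_2^2\le\Gamma .$$
Take $N\ge\Gamma/(p\varepsilon^2)$ and $\theta^*=(\beta(\omega_i)/N)_{i\le N}$. By Markov's inequality, with probability $1-2p$ we have $|\theta^*|\le1$ and $\|h-\theta^*\cdot u\|_2\lesssim\varepsilon$.

*Regression.* Averaged over the seeds, $\mathbb E|u(x)|^4\le2N^2D^29^q$. Take $N_1\ge N^2D^29^q/(p\varepsilon^4)$. With probability $1-O(p)$, the empirical estimates of $\mathbb E[uu^\top]$ and $\mathbb E[hu]$ are within $\varepsilon^2$ of their means, in Hilbert–Schmidt and Euclidean norm. Least squares over the unit ball then has excess risk $O(\varepsilon^2)$.

Finally, $\log(D9^q)\lesssim\ell^3\sqrt\Lambda$ and $\log\Gamma\lesssim\ell^3\Lambda\delta_r/\varepsilon^2$, which gives the stated cost. ∎

*Proof of Theorem 1.* We show by induction that every $M_{i,jk}$ is learned with squared error $\lesssim\delta_i^3$. For $i=1$, polynomially many samples suffice.

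Suppose the claim holds for all $i\le r$. Projection onto a convex set is nonexpansive, so $\mathbb E\|\hat F_i-F_i\|_{\rm HS}^2\lesssim\delta_i^3$. The resolvent identity gives $\|\hat\Pi-\Pi_r\|_{\rm HS}\le\|\hat H_r-H_r\|_{\rm HS}$. Hence
$$\mathbb E\|\hat\Pi-\Pi_r\|_{\rm HS}^2\lesssim\sum_{i\le r}\delta_i^3/\delta_i^2\lesssim\delta_r .$$
The proof of Lemma 1(b) also applies to $\hat\Pi$, so $\hat\Pi$ is admissible.

If $r<K$, apply Proposition 1 to each $M_{r+1,jk}$ with squared accuracy $\delta_{r+1}^3$. The exponent in its cost is
$$O\big(\Lambda\delta_r\,\delta_{r+1}^{-3}\log^3(2\Lambda)\big)=O\big(\Lambda\delta_{r+1}\log^3(2\Lambda)\big).$$
If $r=K$, apply it to $f$ with accuracy a small constant multiple of $\varepsilon$.

Take $p$ to be a small constant multiple of $d^{-2}$ and use a union bound. Nested calls multiply the costs of the $K$ rounds, so the exponents add. Since $\delta_r\le\delta_K=\Lambda^{-4^{-K}}$, the total cost is at most $T$. ∎

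## V. Limits on classical representations

This section concerns Gaussian inputs and the linear encoding $\phi_{rk}(t)=t$.

### A. The exponent must approach one

**Theorem 2 (Lower bound).** For every $K$ and all sufficiently large $d$, there is a $K$-layer circuit with $a=1$ and a family of $\mathcal N$ observables with outcomes $\pm1$, such that the resulting functions have pairwise distances greater than one and
$$\log\mathcal N\ge\exp\big(d^{K/(K+1)}/(\log d)^{O(K)}\big).$$
Any scheme that represents all these functions to error $1/2$ needs $\Omega(\log\mathcal N)$ bits for some of them. Any learner that achieves this error with probability $1/2$ needs $\Omega(\log\mathcal N)$ output samples. This holds even with chosen inputs and unlimited layer samples.

The proof is in Appendix C. The circuit uses $K$ rounds of adaptive measurement to identify which cell of a very fine partition contains the input. Its channels and observables are not claimed to be efficient.

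**Corollary 2 (Layer hierarchy).** Fix $K$ and let $a=d^{o(1)}$. For all sufficiently large $d$, some $4^K$-layer function with generators of norm at most one has distance greater than $1/4$ from every $K$-layer function with generators of norm at most $a$.

*Proof.* Otherwise, approximate each function from Theorem 2, applied with $4^K$ layers, by a $K$-layer function. The approximants have pairwise distances greater than $1/2$. Corollary 1 then gives $\log\log\mathcal N\le d^{1-4^{-K}+o(1)}$. This contradicts Theorem 2, because $1/(4^K+1)<4^{-K}$. ∎

The shallower model here may have more qubits and a wider range of frequencies than the deeper one. So the separation cannot be seen from the available frequencies alone.

### B. Matrix product states do not suffice

**Proposition 2 (Nearly extensive entanglement at four layers).** For infinitely many $d$, there is a four-layer function $f$ with $a=1$ that has the following property. Suppose $f$ is within distance $1/2$ of a product $T_1(x_{\pi(1)})\cdots T_d(x_{\pi(d)})$ of matrices of size at most $\chi$. Then $\log\chi=\Omega(d/\log^2d)$. This holds for every ordering $\pi$ and all square-integrable local dictionaries.

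The proof is in Appendix D. Together with Theorem 1, it shows that bond dimension can greatly overestimate the cost of a classical surrogate.

## VI. Comparison to existing methods

### A. Fourier and tensor-network surrogates

Regression on the full Fourier spectrum applies to re-uploading models, at a cost exponential in $d$ [5]. Random Fourier features reduce this cost under conditions on the distribution of the spectral weight [6, 7]. Truncated trigonometric kernels are efficient when the mean squared gradient is bounded [8]. In our setting it can be of order $d$.

Function tensor cross interpolation [1] needs only output queries and performs well numerically at small bond dimension. Our algorithm uses additional measurements but assumes no compressibility. Proposition 2 applies to the form of Ref. [1] in which all dictionaries for the same input are merged.

### B. Average-case prediction and simulation

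Huang, Chen and Preskill [9] predict arbitrary processes on locally flat distributions of input states. This covers suitable single layers of product encodings. Pauli propagation handles independent, locally scrambling layers [10]. Our layers share their inputs and need not scramble. Patch surrogates [11, 12] allow reused parameters, but their efficiency rests on a small input region, of width $O(d^{-1/2})$ in the general guarantee of Ref. [11].

Parallel and sequential uploads can generate the same frequencies [3]. Re-uploading can also be reduced to a single encoding step, using binary digits of the input or nested gate teleportation [13]. Corollary 2 rules out a general reduction of this kind for linear encodings of norm $d^{o(1)}$.

### C. Sources of the techniques

Reducing a function to its dominant gradient directions is the idea behind active subspaces [14], and it is related to Eldan's gradient complexity [15]. Lemma 3 is a sampling version of the diamagnetic inequality [16]. Operators of the same type appear in vector diffusion maps [17]. The feature sampling is Maurey's argument, as used for random features [18].

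The lower bound combines the rounding idea of spherical cubes [19], correlated sampling by exponential clocks [20] and hierarchical random scores as in Derrida's model [21]. The new steps are the divergence estimate for layered circuits, its conversion into a learnable transport, and the $K$-round construction.

## VII. Discussion and outlook

For Gaussian or uniform inputs, a constant number of bounded commuting encoding layers guarantees a subexponential surrogate. The condition can be read off the circuit diagram, and it does not depend on how hard the circuit is to simulate. The result describes worst-case complexity, and we do not propose Algorithm 1 as a practical method.

Three questions remain open. First, for Gaussian inputs the optimal exponent lies between $1-1/(K+1)$ and $1-4^{-K}$, and we have not determined it. Second, we do not know whether subexponential *time* is possible from output samples alone. Third, the proof uses that the fast directions of a layer are determined by earlier layers. It does not cover continuous evolution under noncommuting controlled terms.

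## Appendix A: Proof of Lemma 2

**Truncation.** The function $h$ extends holomorphically to the product of strips, where $|h(z)|\le\exp(2Ka\sum_k|\mathrm{Im}\,z_k|)$. Apply Cauchy's estimate with radius $1/(2Ka)$ in the differentiated variables. Each partial derivative of order $m$ is then at most $m!(2eKa)^m$. Summing squares over all ordered index tuples gives
$$|\nabla^mh|^2\le(30K^2m^2\Lambda)^m.\tag{A1}$$
This gives the stated bounds on the derivatives of $s$, and $|h|\le1$ gives $|s|\le1$. Polynomials $v$ of degree at most $q$ satisfy $\mathbb E|\nabla v|^2\le q\,\mathbb Ev^2$. Hence $\|A_k\|\le\sqrt q/w\lesssim\ell\Lambda$.

Let $S_m$ be the Hermite component of $S$ of degree $m$ in $\xi$. Then
$$\sum_mm(m-1)\cdots(m-\ell+1)\,\mathbb ES_m^2=w^{2\ell}\,\mathbb E|\nabla^\ell h|^2\le(q/16)^\ell .$$
For $m>q$, the falling factorial is at least $m(q/2)^{\ell-1}$. So $S^\perp=S-PS$ satisfies
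$$q\,\mathbb E(S^\perp)^2\le\mathbb E|\nabla_\xi S^\perp|^2\le\tfrac q2\,8^{-\ell}\lesssim\varepsilon^2.\tag{A2}$$

**Divergence.** For a vector field $v(\xi)$, let $\nabla^*v=\xi\cdot v-\mathrm{div}\,v$. For smooth bounded fields with bounded derivatives, Gaussian integration by parts gives [4]
$$\mathbb E(\nabla^*v)^2=\mathbb E|v|^2+\mathbb E\sum_{i,j}(\partial_iv_j)(\partial_jv_i).\tag{A3}$$
For any square-integrable $v$, define $P\nabla^*v$ by $\langle p_1,P\nabla^*v\rangle=\mathbb E[\nabla p_1\cdot v]$. Its squared norm is at most $q\,\mathbb E|v|^2$.

Let $Q$ be a matrix field with rows $Q_k$, evaluated at $cy+w\xi$. For a scalar function $Z(y,\xi)$, put
$$\mathcal A_k(Q,Z)=\frac c{2w}\big[P(Q_k\cdot\nabla_\xi Z)-P\nabla^*(Q_kZ)\big].$$
This expression is bilinear, and
$$\sum_k\mathbb E|\mathcal A_k(Q,Z)|^2\le\frac1{2w^2}\,\mathbb E\Big[|Q\nabla_\xi Z|^2+q\,\|Q\|_{\rm HS}^2Z^2\Big].\tag{A4}$$
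By (4),
$$A_ks=\mathcal A_k(\hat\Pi,PS)=\mathcal A_k(\Pi,S)+\mathcal A_k(\hat\Pi-\Pi,S)-\mathcal A_k(\hat\Pi,S^\perp),$$
where $\Pi=\Pi_r$. We bound the three terms in turn, writing $\Pi_k$ for row $k$ of $\Pi$.

**Main term.** We have $\nabla^*(\Pi_kS)=S\,\nabla^*\Pi_k-\Pi_k\cdot\nabla_\xi S$. Also $\nabla_\xi S=w\nabla h$ and $\partial_ks=cP(\partial_kh)$. Therefore
$$\partial_ks-\mathcal A_k(\Pi,S)=cP\big[(\nabla h-\Pi\nabla h)_k\big]+\frac c{2w}P\big[S\,\nabla^*\Pi_k\big].$$
Use $|S|\le1$, identity (A3) and all three parts of Lemma 1. Each $\xi$-derivative of $\Pi$ carries a factor $w$. The mean square, summed over $k$, is thus
$$\lesssim\Lambda\delta_r+w^{-2}\big(\Lambda^{1/4}+w^2\Lambda\delta_r\big)\lesssim\Lambda\delta_r,$$
because $\Lambda^{3/4}=\Lambda\delta_1\le\Lambda\delta_r$.

**Estimation error.** By (A1), (A4) and admissibility, the second term contributes $\lesssim w^{-2}(w^2\Lambda+q)\,\delta_r\lesssim\ell^2\Lambda\delta_r$.

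**Truncation error.** By (A2), (A4) and the pointwise bounds on $\hat\Pi$, the third term contributes $\lesssim w^{-2}\Lambda^{1/4}\varepsilon^2\le\Lambda\delta_r$. ∎

## Appendix B: Proof of Lemma 3

Let $\varrho=e^{-n\tau}=(64d)^{-1/2}$. Mehler's formula gives
$$\mathcal M(y,y')\le(1-\varrho^2)^{-d/2}\exp\big(\varrho\,y\cdot y'/(1-\varrho^2)\big).$$
For independent Gaussian vectors, $\mathbb Ee^{t\,y\cdot y'}=(1-t^2)^{-d/2}$. It follows that $\mathbb E\mathcal M^4\le2$. Each $\Theta$ is orthogonal, so $\|\bar\Theta\|\le1$ and $\|V_\omega(y)\|\le\mathcal M(y,y_n)$. This proves the first claim.

Let $(y,y')$ be one stationary step of the chain, and define
$$(\mathcal Tv)(y)=\mathbb E[\bar\Theta(y,y')v(y')\mid y].$$
The pair $(y,y')$ is exchangeable, and $\bar\Theta(y',y)=\bar\Theta(y,y')^\top$. So $\mathcal T$ is a self-adjoint contraction on $L^2(\gamma;\mathbb R^D)$. By (5),
$$(\mathcal T^nv)(y)=\mathbb E_\omega[V_\omega(y)\,v(y_n)].\tag{B1}$$

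Write $\Delta=y'-y=\sqrt{1-e^{-2\tau}}\,g-(1-e^{-\tau})y$. Taylor expansion gives
$$\Theta(y,y')s(y')-s(y)=\sqrt{1-e^{-2\tau}}\sum_kg_k(\partial_ks-A_ks)(y)+O\big(\alpha^2|\Delta|_1^2+\tau\alpha|y|_1\big),$$
where $|\cdot|_1$ is the $\ell_1$ norm. The first term has mean square at most $2\tau\lambda$. The remainder has mean square $O(\tau^2\alpha^4d^4)$. By orthogonality of $\Theta$ and the choice of $\tau$,
$$\langle s,(I-\mathcal T)s\rangle=\tfrac12\,\mathbb E|\Theta(y,y')s(y')-s(y)|^2\le3\tau\lambda .$$

Let $s_0$ be the spectral projection of $s$ onto the part of the spectrum of $\mathcal T$ above $1-3\tau\lambda/\varepsilon^2$. This threshold is at least $1/2$. Markov's inequality gives $\|s-s_0\|_2\le\varepsilon$. We can write $s_0=\mathcal T^{2n}v$, where
$$\|v\|_2^2\le(1-3\tau\lambda/\varepsilon^2)^{-4n}\le e^{24n\tau\lambda/\varepsilon^2}=\Gamma/2 .$$

Set $\beta(\omega)=(\mathcal T^nv)(y_n)$. Then $\mathbb E|\beta|^2\le\Gamma$, and (B1) gives $s_0=\mathbb E_\omega V_\omega\beta(\omega)$. Finally, let $m(y')=\mathbb E_y\mathcal M(y,y')^2$. Since $\mathcal M$ is symmetric, Cauchy–Schwarz gives $|\beta(\omega)|^2\le m(y_n)\|v\|_2^2$. Hence
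$$\mathbb E|V_\omega(y)\beta(\omega)|^2\le\|v\|_2^2\;\mathbb Em^2\le\|v\|_2^2\;\mathbb E\mathcal M^4\le\Gamma .\qquad∎$$

## Appendix C: Proof of Theorem 2

Notation in this appendix is local. A quantity is *negligible* if it is $d^{-\omega(1)}$. Set
$$t=\log d,\quad b=\big\lfloor(d/t^{4K+9})^{1/(K+1)}\big\rfloor,\quad B=b^K,\quad\beta=\lceil t^2\rceil,\quad\theta=t^{-2},\quad\sigma=t^{-2}b^{-1/2}.$$

### 1. The partition

Let $s\in\mathbb R^B$ be standard Gaussian. Place its coordinates at the leaves of a complete $b$-ary tree of height $K$, and identify each node with its set of leaves. For each internal node $I$ and each $c\in\{\pm1\}^I$, draw an independent exponential variable $E_{I,c}$ of mean one.

At a leaf $i$, define the distribution $\mu_i(c)\propto e^{cs_i}$ on $\{\pm1\}$. At an internal node, define
$$Q_I=\bigotimes_{J\text{ child of }I}\mu_J,\qquad Z_I(c)=\frac{Q_I(c)}{E_{I,c}},\qquad\mu_I(c)\propto Z_I(c)^\beta .$$
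Let $c^*(s)$ maximize $Z$ at the root.

By induction, at a node $J$ of height $j$, $\log\mu_J(c)$ is a sum of three terms. These are $\beta^j\langle c,s_J\rangle$, a term determined by $c$ and the $E$'s, and a term independent of $c$.

### 2. Finding the cell in $K$ rounds

We keep a list at each node, starting with $\{\pm1\}$ at the leaves. The invariant is that the list at $J$ has at most $2t^2$ entries and misses negligible $\mu_J$-mass.

In round $r$, consider each node $J$ of height $r-1$ and each $c$ in its list. Estimate $\beta^{r-1}\langle c,s_J\rangle$ to additive error $\sigma$. This gives a distribution $\hat\mu_J\propto\mu_J'e^{e_J}$, where $\mu_J'$ is $\mu_J$ conditioned on the list and $|e_J|\le\sigma$. At each node $I$ of height $r$, set $\hat Q_I=\bigotimes_J\hat\mu_J$ and list all $c$ with $\hat Q_I(c)/E_{I,c}\ge\theta$.

We check the invariant at $I$, dropping the subscript. Let $Q'=\bigotimes_J\mu_J'$. Under $Q'$, the quantity $\log(\hat Q/Q')$ is a sum of $b$ independent terms. Each lies in an interval of length $2\sigma$, and has mean at least $-\sigma^2/2$ by Hoeffding's lemma. Call $c$ *bad* if $\hat Q(c)<(1-1/t)Q(c)$. Since $b\sigma^2=t^{-4}$, Hoeffding's inequality and the invariant at the children show that the bad set has negligible $Q$-mass.

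The variables $E_{I,c}$ are independent of $Q$ and $\hat Q$. Each of the following therefore holds except with negligible probability.

1. The list has at most $2t^2$ entries. Its size is a sum of independent indicators with total mean at most $1/\theta=t^2$.
2. No bad $c$ has $Z(c)\ge\theta$, since the expected number of such $c$ is at most $Q(\text{bad})/\theta$. Hence every unlisted $c$ has $Z(c)\le2\theta$.
3. We have $\max_cZ(c)\ge4\theta$, since the reciprocal of this maximum is exponential with mean one.

The density of $Z(c)$ at $z$ is at most $Q(c)/z^2$. Consequently
$$\mathbb E\sum_cZ(c)^\beta\,\mathbf 1[Z(c)\le2\theta]\le(2\theta)^{\beta-1}.$$
After division by $(4\theta)^\beta$, this is negligible. Items 2 and 3 and Markov's inequality now give the invariant, except with negligible probability.

The protocol outputs the maximizer $\hat c$ of $\hat Q(c)/E_{I,c}$ at the root. There the total variation distance $\eta$ between $Q$ and $\hat Q$ is $O(1/t)$. For $c$ in both supports, the probability that both maximizers equal $c$ is
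$$\Big(\sum_{c'}\max\Big\{\frac{Q(c')}{Q(c)},\frac{\hat Q(c')}{\hat Q(c)}\Big\}\Big)^{-1}\ge\frac{\min\{Q(c),\hat Q(c)\}}{1+\eta}.$$
Summing over $c$ shows that $\hat c=c^*(s)$ with probability $1-o(1)$.

### 3. The cells are small

Let $I$ have height one. Under $\hat Q_I$, the signs $c_i$ are independent with means $\tanh s_i+O(\sigma)$. Moreover
$$\mathbb E[s_i\tanh s_i]=\mathbb E\,\mathrm{sech}^2s_i\ge\mathbb Ee^{-s_i^2}=3^{-1/2}.$$
So, except with negligible probability, $\langle c,s_I\rangle$ has $\hat Q_I$-mean at least $b/2$ and $|s_I|^2\le2b$. By Hoeffding's inequality, the set $\{c:\langle c,s_I\rangle<b/4\}$ then has $\hat Q_I$-mass $e^{-\Omega(b)}$. As in item 2, the list avoids this set except with negligible probability.

The output $\hat c$ is listed at the root except with negligible probability, and listed entries restrict to listed entries at all descendants. Hence $\langle\hat c,s\rangle\ge B/4$. The disjoint cells
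$$\Omega_c=\{s:\ c^*(s)=c,\ \langle c,s\rangle\ge B/4\}$$
therefore have expected total measure $1-o(1)$. Each has measure at most $e^{-B/32}$, by the Gaussian tail bound.

### 4. One round takes one layer

Let $W:\mathbb R^B\to\mathbb R^d$ be a Haar-random isometry and put $s=W^\top x$. Then $s$ is standard Gaussian and independent of $W$.

To estimate $\langle u,s\rangle$, use a pointer observable $p$ with eigenvalues $(2j+1-d^2)/d^2$ for $0\le j<d^2$. Prepare the uniform superposition, apply $e^{-ip\langle u,s\rangle}$, and measure in the Fourier basis. If $|\langle u,s\rangle|\le d^2$, phase estimation returns this value to within $\pi$ with probability at least $8/\pi^2$ [22]. The median of $\lceil t^2\rceil$ parallel copies fails with negligible probability.

Round $r$ uses the vectors $u=\pi\beta^{r-1}c/\sigma$. There are at most $2t^2B/b^{r-1}$ listed vectors $c$, each of squared length $b^{r-1}$. We abort if a list is too long. Counting repetitions, the vectors $u_j$ of one round satisfy
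$$\sum_j|u_j|^2\lesssim Bb\,t^{4K+4}\le d/t^5 .$$
In particular, the range condition fails with negligible probability. The whole round is one layer with the commuting generators
$$G_{rk}=\sum_j(Wu_j)_k\,p_j,$$
controlled by a classical register that holds the earlier outcomes. The measurements and list updates are fixed channels.

It remains to bound the generators. The transcript is independent of $W$. Concentration on the sphere gives $(Wu_j)_k^2\le t^2|u_j|^2/d$ for all $j,k$, except with negligible probability. Then $\sum_j(Wu_j)_k^2\le t^{-2}$ for large $d$. In the prepared state, the $p_j$ are independent, symmetric and bounded by one. By Hoeffding's inequality, eigenvalues of $G_{rk}$ outside $[-1,1]$ have weight at most $2e^{-t^2/2}$.

Clipping every generator to $[-1,1]$ preserves commutativity and changes the outcome distribution negligibly on average. By averaging, we can fix $W$ and the $E$'s so that the clipped circuit has $s\in\Omega_{\hat c}$ with probability $1-o(1)$.

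### 5. Counting

For a labelling $\kappa:\{\pm1\}^B\to\{\pm1\}$, let the final observable be $\kappa(\hat c)$. The resulting function is within $o(1)$ of $\kappa(c^*(s))$ in $L^2$, uniformly in $\kappa$. For independent random labellings,
$$\|\kappa(c^*)-\kappa'(c^*)\|_2^2\ge4\sum_c\Pr(\Omega_c)\,\mathbf 1[\kappa(c)\ne\kappa'(c)].$$
The right side has mean $2-o(1)$, and $\sum_c\Pr(\Omega_c)^2\le e^{-B/32}$. By Hoeffding's inequality, it falls below $3/2$ with probability $\exp(-\Omega(e^{B/32}))$. A union bound gives $\mathcal N=\exp(\Omega(e^{B/32}))$ functions with pairwise distances greater than one. This is the claimed size.

No function is within $1/2$ of two members, which gives the bound on bits. For a learner, only the binary output measurements depend on $\kappa$. With $m$ such measurements, the success probabilities summed over the family are at most $2^m$, as in Corollary 1. Hence $m\ge\log_2\mathcal N-1$. ∎

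## Appendix D: Proof of Proposition 2

Take a 3-regular bipartite expander on $d$ vertices [23], so that every balanced cut contains $\Omega(d)$ edges. Place an oscillator in its vacuum on each edge, with quadratures $\hat q_e,\hat p_e$. Add a control qubit in $|+\rangle$. Let $n=\lceil\log d\rceil$ and $\alpha=1/(3\sqrt{2n})$.

In layer one, each left vertex $j$ has generator $\alpha|1\rangle\langle1|\otimes\sum_{e\ni j}\hat q_e$. In layer two, each right vertex has the corresponding generator with $\hat p_e$. The other generators in these layers are zero. Layers three and four repeat the first two with opposite signs. By the Weyl relations, measuring $X$ on the control gives
$$f_0(x)=\cos\Big(\alpha^2\sum_{\{j,k\}\text{ edge}}x_jx_k\Big).$$

Now truncate each oscillator to $n$ levels, and call the resulting function $f$. The generators in each layer still commute, and they have norm at most one. With probability $1-o(1)$, all $|x_j|\le3\sqrt{\log d}$. The untruncated oscillators then stay in coherent states of amplitude at most one, whose weight on levels $\ge n-1$ is $d^{-\omega(1)}$. Duhamel's formula gives $\|f-f_0\|_2=o(1)$.

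Let $\mathcal K$ be the operator with kernel $e^{i\alpha^2uv}$ on one-dimensional Gaussian space. The kernel of $\mathcal K\mathcal K^\dagger$ is $e^{-\alpha^4(u-u')^2/2}$, so
$$\|\mathcal K\|^4\le\|\mathcal K\mathcal K^\dagger\|_{\rm HS}^2=(1+4\alpha^4)^{-1/2}.$$
Cut any ordering in the middle. Since the degree is bounded, the cut contains an induced matching of $m=\Omega(d)$ edges. Fix all variables outside this matching. The complex exponential defining $f_0$ is then the kernel of $\mathcal K^{\otimes m}$, multiplied by phases on either side of the cut.

Average over the fixed variables and apply Cauchy–Schwarz. Every singular value of $f_0$ across the cut is then at most
$$\nu=(1+4\alpha^4)^{-m/8}=\exp(-\Omega(d/\log^2d)).$$
The same estimate with $2\alpha^2$ in place of $\alpha^2$ gives $\|f_0\|_2^2=1/2+o(1)$. A function of rank $\chi$ across the cut thus has squared distance at least $1/2-o(1)-\chi\nu^2$ from $f_0$. Distance $1/2$ from $f$ therefore forces $\chi=\Omega(\nu^{-2})$. ∎
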